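# On Realizable PAC Learning in the Non-interactive Local Privacy Model: A Tight Characterization and Its Intractability

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what determines the number of users needed to PAC learn a finite concept class $C$ under non-interactive local differential privacy (NLDP). For agnostic learning, previous work showed that the answer is a matrix norm computable in polynomial time from the truth table of $C$, and that learning is equivalent to refutation. We settle the corresponding questions for distribution-free realizable learning. We introduce a parameter that determines the sample complexity up to a factor $O(\log|C|)$ and constant factors in the error. We then show that no quantity computable in quasi-polynomial time is even polynomially related to the sample complexity, unless NP has randomized quasi-polynomial-time algorithms. Finally, we show that realizable learning can be exponentially easier than refutation, and that learnability is not preserved by the union of two classes.

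## 1 Introduction

Differential privacy (Dwork et al., 2006) limits what an analysis can reveal about any one person. In its *local* version, every user randomizes her own record before sending it, so nobody has to trust the server. A local protocol is *non-interactive* if each user sends one message and no message depends on another. Such protocols are easy to deploy, but they cannot test a hypothesis chosen after the messages arrive.

The question of which classes are PAC learnable in this model goes back to Kasiviswanathan et al. (2011). Daniely and Feldman (2019a) showed that small margin complexity is necessary for classes closed under negation, and asked whether it is sufficient (2019b). Dagan and Feldman (2020) proved an exponential lower bound for large-margin halfspaces. Edmonds, Nikolov and Pitassi (2022) then resolved the agnostic case. They also studied *refutation*, the task of deciding whether some concept fits the data.

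**Theorem 1 (Edmonds et al., 2022; informal).** *Up to logarithmic factors in the sample size and the error, the NLDP sample complexities of agnostic learning and agnostic refutation are both determined by the approximate $\gamma_2$ norm of the concept matrix. A related semidefinite program determines the sample complexity of realizable refutation, and realizable refutability implies realizable learnability.*

This leaves two questions about the realizable setting, both raised in that work. First, is realizable learnability characterized by a quantity that can be computed efficiently from the class? Second, does it imply refutability? We answer both. Our contributions are the following.

1. We define the *conflict complexity* $\kappa(C,\alpha)$. Error $32\alpha$ is achievable with $O(\kappa^2\log|C|/\epsilon^2)$ users, while error $\alpha/13$ requires $\Omega(\kappa^2/\epsilon^2)$ users. The learner takes a majority vote over classifiers that it never validates.

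2. We rule out every efficiently computable characterization, assuming $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$. This holds even if the characterization may lose an arbitrary polynomial, and already at constant error.

3. We show unconditionally that disjunctions on $d$ variables, which are learnable with $\mathrm{poly}(d)$ users, need $2^{\Omega(\sqrt d)}$ users to refute. The same lower bound holds for learning a target that is either a disjunction or a conjunction.

Proofs omitted from the main text are given in full in the Appendix.

## 2 Related Work

| Work | Task | Quantity | Bounds | Computable from the truth table |
|---|---|---|---|---|
| Daniely and Feldman (2019a) | Realizable learning | Margin complexity | Lower | In polynomial time |
| Edmonds et al. (2022) | Agnostic learning and refutation | Approximate $\gamma_2$ norm | Upper and lower | In polynomial time |
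| Edmonds et al. (2022) | Realizable refutation | Variant of the $\gamma_2$ norm | Upper and lower | In polynomial time |
| **This paper** | Realizable learning | Conflict complexity | Upper and lower | Hard, as is every substitute |

*Table 1: General bounds on the sample complexity in the NLDP model.*

The closest work is Edmonds et al. (2022), which builds on the factorization approach of Edmonds, Nikolov and Ullman (2020). Their realizable learner estimates a surrogate loss for every concept, so it also refutes. Theorem 4 shows that any such learner can be exponentially suboptimal.

Our parameter is a modulus of continuity in the tradition of Donoho and Liu (1991), and of Rohde and Steinberger (2020) under local privacy. We convert it into an algorithm by combining a minimax argument with exponential weights, a method from sequential decision making (Lattimore and György, 2021). Chen and Rakhlin (2025) develop related theory for *interactive* local protocols. Here one randomizer must serve all steps. Voting over privately trained classifiers is also used by Su, Xu and Wang (2022), for halfspaces with public unlabeled data.

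Our reduction uses randomized graph products (Berman and Schnitger, 1992) and pattern matrices (Sherstov, 2011). It also uses the idea of Dagan and Feldman (2020) that rare large values can make two almost deterministic variables agree in their low moments.

## 3 Preliminaries

**Notations.** The domain $X$ is finite, $Z=X\times\{\pm1\}$, and $C\subseteq\{\pm1\}^X$ has at least two concepts. Its truth table has size $|C||X|$. Norms are Euclidean unless indicated. A *feature map* on a finite set is a map $\phi$ into the unit ball of a Euclidean space. For a distribution $P$ we write $\phi(P)=\mathbb E_{z\sim P}\phi(z)$.

### 3.1 PAC Learning and Refutation

For a distribution $P$ on $Z$, let $\mathrm{err}_P(h)=\Pr_{(x,y)\sim P}[h(x)\ne y]$ and

$$\mathrm{Bayes}(P)=\min_{h\in\{\pm1\}^X}\mathrm{err}_P(h)=\sum_x\min\{P(x,+1),P(x,-1)\}.$$

Let $\mathcal P_c$ be the convex set of distributions with $\mathrm{err}_P(c)=0$. We call $P$ *realizable* if $P\in\mathcal P_c$ for some $c\in C$.

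**Definition 1.** An *$(\alpha,\beta)$-learner* receives i.i.d. examples from any realizable $P$ and, with probability at least $1-\beta$, outputs $h\in\{\pm1\}^X$ with $\mathrm{err}_P(h)\le\alpha$. An *$\alpha$-refuter* accepts realizable distributions and rejects distributions on which every concept has error at least $\alpha$, each with probability at least $2/3$.

### 3.2 Local Differential Privacy

**Definition 2.** A randomized map $R$ on $Z$ is an *$\epsilon$-randomizer* if $\Pr[R(z)\in E]\le e^\epsilon\Pr[R(z')\in E]$ for all $z,z'$ and all events $E$. In an *$\epsilon$-NLDP protocol*, a public random string $\omega$ is drawn and user $i$ applies an $\epsilon$-randomizer $R_{i,\omega}$ to her example. The output is a randomized function of $\omega$ and the messages.

**Our model.** Throughout, $0<\epsilon\le1$. We write $n(C,\alpha,\epsilon)$ for the least number of users of an $\epsilon$-NLDP $(\alpha,1/3)$-learner. The server's running time is unrestricted.

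## 4 A Characterization via Conflicts and Voting

A learner must distinguish realizable distributions only when no one classifier serves them all. This may happen for a large family even though every pair in it has a good common classifier.

**Definition 3 (Conflict complexity).** Let $0<\alpha\le1/2$. An *$\alpha$-conflict* is a finite set $F$ of realizable distributions whose convex hull contains some $Q$ with $\mathrm{Bayes}(Q)\ge\alpha$. Let $\mathrm{diam}_\phi(F)=\max_{P,P'\in F}\|\phi(P)-\phi(P')\|$, and define

$$\frac1{\kappa(C,\alpha)}=\max_{\phi}\ \inf_{\alpha\text{-conflicts }F}\ \mathrm{diam}_\phi(F),$$

where $\phi$ ranges over feature maps on $Z$.

The maximum exists because the infimum is an upper semicontinuous function of the Gram matrix of $\phi$. Conflicts exist since $|C|\ge2$, so $\kappa\ge1/2$. The one-hot feature map shows that $\kappa\le\sqrt{|X|}/\alpha$.

Fix an optimal $\phi$. By appending a coordinate, which cannot decrease distances, we may assume $\|\phi(z)\|=1$ for all $z$. Algorithm 1 has two parts.

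(1) Each user sends a private unbiased estimate of $\phi(z)$, using a Gaussian version of the randomizer of Duchi, Jordan and Wainwright (2018).

(2) The server reads the stored messages one at a time and maintains weights on $C$. At each step it proposes a random classifier and an affine score for every concept. If the proposal is poor, the true concept has positive expected score and gains weight. This cannot happen often, so a vote over the proposals is accurate.

> **Algorithm 1: NLDP learning by scoring and voting**
>
> **Input:** examples $z_1,\dots,z_n$, feature map $\phi$, parameters $\epsilon,\alpha$, step size $\eta$.
>
> 1. User $t$ draws $G\sim N(0,I)$ and an independent sign $\zeta$ with $\Pr[\zeta=1]=e^\epsilon/(1+e^\epsilon)$. She sends $Y_t=B\,\zeta\,\mathrm{sign}\langle G,\phi(z_t)\rangle\,G$, where $B=\sqrt{\pi/2}\,\coth(\epsilon/2)$.
> 2. The server lets $p_1$ be uniform on $C$.
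> 3. For $t=1,\dots,n$:
>    - Apply Lemma 3 to $p_t$, obtaining $q_t$ and $(\theta_{t,c},w_{t,c})_{c\in C}$.
>    - Set $a_t(c)=\theta_{t,c}+\langle w_{t,c},Y_t\rangle$ and $p_{t+1}(c)\propto p_t(c)e^{\eta a_t(c)}$.
> 4. Return the pointwise majority vote of $\bar q=\frac1n\sum_t q_t$.

**Theorem 2.** *Let $0<\alpha\le1/2$ and $\kappa=\kappa(C,\alpha)$. For every $\beta\in(0,1)$, Algorithm 1 with a suitable $\eta$ is an $\epsilon$-NLDP $(32\alpha,\beta)$-learner using*

$$n=O\!\left(\frac{\kappa^2\log(|C|/\beta)}{\epsilon^2}\right)$$

*users. Conversely, $n(C,\alpha/13,\epsilon)\ge\kappa^2/(1296\,\epsilon^2)$.*

**Remark 1.** The server never estimates $\phi(P)$ in norm, and the bound has no additional dependence on $|X|$.

The proof needs only the convexity of the sets $\mathcal P_c$. It therefore also applies when the marginal $D$ on $X$ is known, as with unlimited public unlabeled data. In that case every $\alpha$-conflict contains two concepts with $D(c\ne c')\ge\alpha$, and any pair at distance at least $2\alpha$ is an $\alpha$-conflict. So a semidefinite program over pairs of concepts characterizes learning with a known marginal. The next section shows that this is impossible when the marginal is unknown.

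### 4.1 Proof of Theorem 2

We use four lemmas. The first concerns voting and is needed for both bounds.

**Lemma 1.** *If a random classifier $H$ has $\mathrm{err}_P(H)\le\alpha$ with probability at least $1/2+\gamma$, then its pointwise majority vote has error at most $\alpha/\gamma$ on $P$.*

The second is a standard contraction argument (Duchi et al., 2018; Edmonds et al., 2020).

**Lemma 2.** *For every $\epsilon$-NLDP protocol with $n$ users there is a feature map $\phi$ with the following property. For all $P,P'$, the output distributions under $P$ and $P'$ have total variation distance at most $3\epsilon\sqrt n\,\|\phi(P)-\phi(P')\|$.*

The last two concern the optimal feature map. Let $\mathrm{loss}(h,P)=\min\{1,\mathrm{err}_P(h)/(8\alpha)\}$.

**Lemma 3.** *For every distribution $p$ on $C$ there are a distribution $q$ on classifiers, scalars $\theta_c$ and vectors $w_c$ such that*

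$$|\theta_c|,\|w_c\|\le8\kappa,\qquad\sum_cp(c)\theta_c=0,\qquad\sum_cp(c)w_c=0,$$

*and, for all $c\in C$ and $P\in\mathcal P_c$,*

$$\mathbb E_{h\sim q}\,\mathrm{loss}(h,P)\le\tfrac18+\theta_c+\langle w_c,\phi(P)\rangle.\tag{1}$$

**Lemma 4.** *There are $\eta$ and $n=O(\kappa^2\log(|C|/\beta)/\epsilon^2)$ such that, for every $c^*\in C$ and $P\in\mathcal P_{c^*}$, with probability at least $1-\beta$,*

$$\frac1n\sum_t\big(\theta_{t,c^*}+\langle w_{t,c^*},\phi(P)\rangle\big)\le\frac18.$$

**Proof of Theorem 2.** Relative to $N(0,I)$, the density of $Y_t/B$ takes only the values $2e^\epsilon/(1+e^\epsilon)$ and $2/(1+e^\epsilon)$. So Algorithm 1 is $\epsilon$-NLDP. By Lemmas 3 and 4, with probability at least $1-\beta$ we have $\mathbb E_{h\sim\bar q}\,\mathrm{loss}(h,P)\le1/4$. Then $h\sim\bar q$ has error at most $8\alpha$ with probability at least $3/4$, and Lemma 1 gives error at most $32\alpha$.

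For the converse, take an $(\alpha/13,1/3)$-learner with $n$ users and its feature map $\phi$ from Lemma 2. Suppose some $\alpha$-conflict $F$ has diameter at most $1/(36\epsilon\sqrt n)$. Let $H$ be the output on one fixed member of $F$. For every $P\in F$,

$$\Pr[\mathrm{err}_P(H)\le\alpha/13]\ge\tfrac23-\tfrac1{12}=\tfrac12+\tfrac1{12}.$$

By Lemma 1, the majority vote of $H$ has error at most $12\alpha/13$ on all of $F$, and hence on its convex hull. This is a contradiction, so $\kappa\le36\epsilon\sqrt n$. ∎

## 5 Intractability via Hidden Cliques

Definition 3 ranges over arbitrarily large families of distributions. We now show that no simpler formula can replace it, even under a permissive notion of characterization.

**Definition 4.** A function $\chi(C,\alpha)\ge1$ is a *polynomial characterization* if there is an integer $k\ge1$ such that, for all $C$ and $0<\alpha\le1/2$, with $\ell=\log_2(|C||X|)$,

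$$n(C,\alpha,1)\le\big(\chi(C,\alpha^k)\,\ell/\alpha\big)^k\quad\text{and}\quad\chi(C,\alpha)\le\big(n(C,\alpha^k,1)\,\ell/\alpha\big)^k.$$

By Theorem 2, $\max\{1,\kappa\}$ is a polynomial characterization.

For every $\gamma>0$, it is NP-hard to distinguish $N$-vertex graphs with a clique of size at least $N^{1-\gamma}$ from those whose cliques have size at most $N^\gamma$ (Håstad, 1999; Zuckerman, 2007). After adding isolated vertices, we may assume that $N=2^b$ and that the clique number is at least $N^{0.8}$ or at most $N^{0.1}$. We take $b$ sufficiently large throughout.

We will hide strings by *masks*. A mask on $r$ coordinates is a pair $a=(i,e)\in\{1,2\}^r\times\{0,1\}^r$. It reads from $x\in\{0,1\}^{r\times2}$ the string $x|_a=(x_{l,i_l}\oplus e_l)_{l\le r}$.

Given the graph, set

$$M=b^2,\quad m=2M,\quad R=4mM,\quad W=Rm^2,\quad d=2MW.$$

The class is built in three steps.

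(1) *Keys.* A *pattern* is a $b$-tuple of vertices, viewed as an element of $\{0,1\}^M$. Let $J$ contain each pattern independently with probability $2^{-\lceil b^2/10\rceil}$, and call its members *keys*. Two vertices *clash* if they are distinct and non-adjacent. A key $j$ *rejects* a pattern $s$ if $s=j$ or some entry of $s$ clashes with some entry of $j$.

(2) *Encoding.* Split $\xi\in\{0,1\}^{MW}$ into $M$ blocks of length $W$, and let $s(\xi)$ be the vector of their Hamming weights. Call $\xi$ *valid* if $s(\xi)\in\{0,1\}^M$. Put $f_j(\xi)=+1$ if $\xi$ is valid and $j$ does not reject $s(\xi)$. Otherwise put $f_j(\xi)=-1$.

(3) *Lines.* Choose a prime $p$ with $2^d<p\le2^{d+1}$, and identify the $2^d$ masks on $MW$ coordinates with distinct elements of $\mathbb F_p$. Let

$$\Sigma=\mathbb F_p^2,\qquad\Sigma_a=\{(t,t^2+a):t\in\mathbb F_p\},\qquad X=\Sigma^d\times\{0,1\}^d.$$

A *line* with mask $a$, slope $\sigma\in\Sigma_a$ and offset $o\in\Sigma^d$ is the set

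$$L=\{(o+x\sigma,\;x):x\in\{0,1\}^d\},\qquad\text{where }(x\sigma)_l=x_l\sigma.$$

The class $C$ consists of the concepts $c_{L,j}$, over all lines $L$ and keys $j$. The concept $c_{L,j}$ labels $(u,x)$ by $f_j(x|_a)$ if $(u,x)\in L$, and by $-1$ otherwise.

The sets $\Sigma_a$ are disjoint, so the slope determines the mask. Distinct lines share at most one point. Indeed, distinct lines of equal slope are disjoint, and otherwise the equations $x_l(\sigma-\sigma')=o'_l-o_l$ determine $x$.

**Theorem 3.** *The truth table of $C$ can be built in time $2^{\mathrm{poly}(b)}$. With probability $1-o(1)$ over $J$, the following hold for all $\epsilon\le1$.*

- *If the graph has a clique of size at least $N^{0.8}$, then $n(C,1/52,\epsilon)\ge2^{b^2/2}/\epsilon^2$.*
- *If all cliques have size at most $N^{0.1}$, then $n(C,2^{-b/2},\epsilon)\le2^{b^{1.6}}/\epsilon^2$.*

*Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, no polynomial characterization is computable, for every fixed $\alpha$, in time quasi-polynomial in $|C||X|$.*

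**Remark 2.** The theorem covers margin complexity, approximate $\gamma_2$ norms, and any other quantity given by an efficiently solvable convex program in the truth table. In the construction, invalid strings make negative examples uninformative about the key. The learner must then find the one pattern missing from the positive examples, which is expensive when many keys are mutually compatible. The lines prevent different masks from imitating different keys.

### 5.1 Proof of Theorem 3

The two cases are handled by the following lemmas.

**Lemma 5.** *If $|J\cap U^b|\ge K:=2^{\lceil b^2/2\rceil}$ for some clique $U$, then $\kappa(C,1/4)\ge K/3$.*

**Lemma 6.** *If $|J\cap U^b|<N$ for every clique $U$, then $\kappa(C,8/N)\le2^{O(b^{3/2}\log b)}$.*

**Proof of Theorem 3.** Since $d=64b^{10}$, both $|X|$ and $|C|$ are at most $2^{O(d^2)}=2^{\mathrm{poly}(b)}$. The prime can be found by exhaustive search within the same bound.

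If $U$ is a clique of size at least $N^{0.8}$, then $|J\cap U^b|$ is binomial with mean at least $2^{0.7b^2-1}$. By Chebyshev's inequality it is at least $K$ with probability $1-o(1)$. Lemma 5 and Theorem 2 give the first claim.

If all cliques have size at most $N^{0.1}$, then each $|J\cap U^b|$ has mean at most $1$, so it reaches $N$ with probability at most $1/N!$. There are at most $2^N$ cliques, so Lemma 6 applies with probability $1-o(1)$. Theorem 2 then gives error $256/N\le2^{-b/2}$ with $2^{O(b^{3/2}\log b)}/\epsilon^2$ users. (If $C$ has fewer than two concepts, the claim is trivial.)

Finally, let $\chi$ be a polynomial characterization with exponent $k$. Then $\chi(C,52^{-k})$ is at least $2^{b^2/(2k)}/\mathrm{poly}(b)$ in the first case, and at most $2^{kb^{1.6}}\mathrm{poly}(b)$ in the second. Computing it in quasi-polynomial time would solve the clique problem in randomized time $2^{\mathrm{polylog}\,N}$. ∎

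## 6 Separating Learning from Refutation

Masks also give unconditional separations for elementary classes. Let $\mathrm{DISJ}_d$ and $\mathrm{CONJ}_d$ be the disjunctions and the conjunctions of literals over $\{0,1\}^d$.

**Theorem 4.**

1. *Each of $\mathrm{DISJ}_d$ and $\mathrm{CONJ}_d$ is learnable to error $\alpha$ with $O(d^4/(\epsilon^2\alpha^2))$ users.*
2. *Every $\epsilon$-NLDP $\frac13$-refuter for $\mathrm{DISJ}_d$ needs $2^{\Omega(\sqrt d)}/\epsilon^2$ users.*
3. *$n(\mathrm{DISJ}_d\cup\mathrm{CONJ}_d,\,1/78,\,\epsilon)\ge2^{\Omega(\sqrt d)}/\epsilon^2$.*

**Remark 3.** Polynomial learnability in item 1 already follows from Kearns (1998) and Kasiviswanathan et al. (2011). We include a short proof from Theorem 2. Item 3 says that a server can obtain two classifiers, one of them accurate, and still be unable to produce an accurate classifier without another round.

## 7 Conclusion

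Conflict complexity determines the sample complexity of realizable NLDP learning up to a factor $O(\log|C|)$ and constant factors in the error. Unlike agnostic learning, realizable learning is not equivalent to refutation and, under a standard complexity assumption, has no efficiently computable characterization. Two refinements remain open: reducing the $\log|C|$ gap, and excluding polynomial-time characterizations under $\mathrm P\ne\mathrm{NP}$ alone.

## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 1

Let $\mathcal G$ be the event $\mathrm{err}_P(H)\le\alpha$. If the majority vote errs on $z$, then $H$ errs on $z$ with probability at least $1/2$. Hence $\Pr[H\text{ errs on }z\text{ and }\mathcal G]\ge\gamma$. Averaging over $z\sim P$ shows that $\gamma$ times the error of the vote is at most $\mathbb E[\mathrm{err}_P(H)\mathbf 1_{\mathcal G}]\le\alpha$. ∎

### A.2 Proof of Lemma 2

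Fix $z_0\in Z$. Draw the public string $\omega$, a uniform index $i\in[n]$, and a message from $R_{i,\omega}(z_0)$. On this probability space, let $r_z$ be the likelihood ratio of $R_{i,\omega}(z)$ to $R_{i,\omega}(z_0)$. Privacy gives $e^{-\epsilon}\le r_z\le e^\epsilon$. Thus $\phi(z)=(r_z-1)/(e^\epsilon-1)$ has $L^2$ norm at most $1$. These finitely many functions span a Euclidean space.

Write $r_P=\mathbb E_{z\sim P}r_z$. Given $\omega$ the messages are independent, and KL divergence is at most $\chi^2$ divergence. So the KL divergence between the transcripts under $P$ and $P'$ is at most

$$n\,\mathbb E\frac{(r_P-r_{P'})^2}{r_{P'}}\le ne^\epsilon(e^\epsilon-1)^2\|\phi(P)-\phi(P')\|^2\le9n\epsilon^2\|\phi(P)-\phi(P')\|^2.$$

Pinsker's inequality and data processing complete the proof. ∎

### A.3 Proof of Lemma 3

The triples $(q,\theta,w)$ satisfying the norm and centering constraints form a compact convex set, and each inequality (1) is affine in the triple. By compactness and the minimax theorem, it suffices to satisfy (1) on average under any given finitely supported distribution on pairs $(c,P)$ with $P\in\mathcal P_c$.

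Let $\nu$ be the law of $c$, and let $P_c\in\mathcal P_c$ be the conditional mean of $P$ given $c$. Choose $P_c\in\mathcal P_c$ arbitrarily if $\nu(c)=0$. The loss is concave in $P$ and the right side of (1) is affine in $P$. So it suffices to treat the case $P=P_c$. Put

$$\phi_c=\phi(P_c),\qquad S=\mathbb E_{c,c'\sim\nu}\|\phi_c-\phi_{c'}\|,$$

where $c$ and $c'$ are independent.

*The classifier.* Choose $c_0$ in the support of $\nu$ with $\mathbb E_{c\sim\nu}\|\phi_c-\phi_{c_0}\|\le S$. Let $V=\{c:\|\phi_c-\phi_{c_0}\|<1/(2\kappa)\}$. Markov's inequality gives $\nu(C\setminus V)\le2\kappa S$.

The set $\{P_c:c\in V\}$ has diameter less than $1/\kappa$, so it is not an $\alpha$-conflict. Hence some $h$ satisfies $\sum_{c\in V}\nu(c)\,\mathrm{err}_{P_c}(h)\le\alpha$. Take $q$ to be the point mass at $h$. Then

$$\mathbb E_{c\sim\nu}\,\mathrm{loss}(h,P_c)\le\tfrac18+2\kappa S.\tag{2}$$

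*The scores.* With the convention $0/0=0$, define

$$u_c=\sum_{c'}\nu(c')\frac{\phi_c-\phi_{c'}}{\|\phi_c-\phi_{c'}\|},\qquad e_c=\mathrm{sign}(\nu(c)-p(c)).$$

We have $\|u_c\|\le1$. Antisymmetry gives $\mathbb E_\nu u_c=0$ and $\mathbb E_\nu\langle u_c,\phi_c\rangle=S/2$. In particular, $\|\mathbb E_pu\|\le\|\nu-p\|_1$. Set

$$w_c=4\kappa(u_c-\mathbb E_pu),\qquad\theta_c=4\kappa(e_c-\mathbb E_pe).$$

These satisfy the norm and centering constraints, and

$$\mathbb E_\nu\big[\theta_c+\langle w_c,\phi_c\rangle\big]\ge4\kappa\|\nu-p\|_1+4\kappa\big(S/2-\|\nu-p\|_1\big)=2\kappa S.$$

Together with (2), this is the averaged form of (1). ∎

### A.4 Proof of Lemma 4

For a unit vector $v$ we have $\mathbb E[\mathrm{sign}\langle G,v\rangle\,G]=\sqrt{2/\pi}\,v$, and $\mathbb E\zeta=\tanh(\epsilon/2)$. So $\mathbb EY_t=\phi(P)$. Also $B\le3/\epsilon$.

Let $\Gamma=24\kappa/\epsilon$, and let $\mathbb E_t$ denote expectation given $Y_1,\dots,Y_{t-1}$. Under this conditioning, $|a_t(c)|\le\Gamma(1+|g_c|)$ for some standard normal $g_c$. Put

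$$\mu_t=\mathbb E_ta_t(c^*)=\theta_{t,c^*}+\langle w_{t,c^*},\phi(P)\rangle,\qquad\Phi_t=\sum_cp_t(c)e^{\eta a_t(c)}.$$

Note that $|\mu_t|\le\Gamma$.

Let $A=\frac12\mathbb E[(1+|g|)^2e^{1+|g|}]$ for a standard normal $g$, and set $\eta=1/(80A\Gamma^2)$. Then $2\eta\Gamma\le1$. Using $e^v\le1+v+\frac12v^2e^{|v|}$ and the identity $\sum_cp_t(c)a_t(c)=0$, we obtain

$$\mathbb E_t\Phi_t\le1+A\eta^2\Gamma^2,\qquad\mathbb E_te^{\eta(\mu_t-a_t(c^*))}\le1+4A\eta^2\Gamma^2.$$

Apply Markov's inequality to the two products over $t$. With probability at least $1-\beta$, both of the following hold:

$$\sum_t\ln\Phi_t\le A\eta^2\Gamma^2n+\ln\tfrac2\beta,\qquad\eta\sum_t(\mu_t-a_t(c^*))\le4A\eta^2\Gamma^2n+\ln\tfrac2\beta.$$

Since $p_{n+1}(c^*)\le1$, we also have $\eta\sum_ta_t(c^*)\le\ln|C|+\sum_t\ln\Phi_t$. Adding the three inequalities gives

$$\frac1n\sum_t\mu_t\le\frac1{16}+\frac{\ln|C|+2\ln(2/\beta)}{\eta n}.$$

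This is at most $1/8$ once $n\ge16(\ln|C|+2\ln(2/\beta))/\eta$. ∎

### A.5 Proof of Lemma 5

Say that two distributions on a Boolean cube *match below degree $m$* if they give the same expectation to every polynomial of degree less than $m$. For a distribution $\mu$ on $\{0,1\}^r$ and a mask $a$, let $\mu^a$ be the law of $x$ when $x|_a\sim\mu$ and the other $r$ bits are independent and uniform.

We need three auxiliary lemmas. The first is the pattern matrix calculation of Sherstov (2011), for vector-valued maps.

**Lemma 7.** *Let $r,m$ be arbitrary, and let $\mu,\mu'$ on $\{0,1\}^r$ match below degree $m$. For every feature map $\phi$ on $\{0,1\}^{2r}$ and a uniform mask $a$,*

$$\mathbb E_a\|\phi(\mu^a)-\phi(\mu'^a)\|^2\le4\cdot2^{-m}.$$

*Proof.* For $T\subseteq[r]$, let $\delta_T$ be the difference of the expectations of $(-1)^{\sum_{l\in T}\xi_l}$ under $\mu$ and $\mu'$. Then $|\delta_T|\le2$, and $\delta_T=0$ for $|T|<m$. For $a=(i,e)$, write $T_i=\{(l,i_l):l\in T\}$. Expanding $\phi$ in characters gives

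$$\phi(\mu^a)-\phi(\mu'^a)=\sum_T\delta_T(-1)^{\sum_{l\in T}e_l}\,\hat\phi(T_i).$$

Averaging the squared norm over $e$ removes the cross terms. A given subset of $[r]\times\{1,2\}$ can equal $T_i$ for only one $T$, and does so with probability at most $2^{-|T|}$. Parseval's identity finishes the proof. ∎

For a line $L$ with mask $a$, let $\mu^L$ be the image of $\mu^a$ under $x\mapsto(o+x\sigma,x)$. A *random line* has uniform $a$, uniform $\sigma\in\Sigma_a$ and uniform $o$. From here until the end of Section A.6, the parameters are those of Section 5.

**Lemma 8.** *If $\mu,\mu'$ on $\{0,1\}^{MW}$ match below degree $m$, then for every feature map $\phi$ on $X$,*

$$\mathbb E_L\|\phi(\mu^L)-\phi(\mu'^L)\|^2\le8\cdot2^{-m}.$$

*Proof.* Suppose first that $\sigma$ were uniform on all of $\Sigma$, independently of $a$. Conditioning on $(o,\sigma)$ and applying Lemma 7 would give the bound $4\cdot2^{-m}$.

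To compare the two experiments, fix $a$ and put $\Delta=\mu^a-\mu'^a$. For a given $\sigma$, the average of the squared distance over $o$ is

$$\sum_{x,x'}\Delta(x)\Delta(x')\,k_{x,x'}(\sigma),\qquad k_{x,x'}(\sigma)=\mathbb E_o\langle\phi(o+x\sigma,x),\phi(o+x'\sigma,x')\rangle.$$

Let $\hat\phi_x(\lambda)$, for $\lambda\in\Sigma^d$, be the Fourier coefficients of $\phi(\cdot,x)$. Then

$$k_{x,x'}(\sigma)=\sum_\lambda\langle\hat\phi_x(\lambda),\hat\phi_{x'}(\lambda)\rangle\exp\Big(\frac{2\pi\mathrm i}p\sum_l(x_l-x'_l)\,\lambda_l\cdot\sigma\Big).$$

By Cauchy–Schwarz and Parseval, the absolute values of these coefficients sum to at most $1$. A nontrivial character of $\sigma$ averages to zero on $\Sigma$. Its average on $\Sigma_a$ is either zero or a normalized quadratic Gauss sum, so it has modulus at most $p^{-1/2}$. The two experiments therefore differ by at most $\|\Delta\|_1^2\,p^{-1/2}\le4\cdot2^{-m}$. ∎

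The third lemma is a discrete form of the moment-matching construction of Dagan and Feldman (2020). We interpolate at squares, as in Špalek (2008).

**Lemma 9.** *There are permutation-invariant distributions $\mu_0,\mu_1$ on $\{0,1\}^W$ that match below degree $m$ and have the following property. Under $\mu_t$, the Hamming weight is $t$ with probability at least $1-1/(2M)$, and is at least $2$ otherwise.*

*Proof.* Let $\ell_1,\dots,\ell_m$ be the Lagrange basis for the nodes $Ri^2$, $1\le i\le m$. Direct calculation gives

$$|\ell_i(0)|=\frac{2(m!)^2}{(m-i)!(m+i)!}\le2,\qquad\frac{\ell_i(1)}{\ell_i(0)}=\prod_{k\ne i}\Big(1-\frac1{Rk^2}\Big)\in\Big[1-\frac2R,\,1\Big].$$

Let $\tau$ be the signed measure with mass $\ell_i(1)-\ell_i(0)$ at $Ri^2$. Then $g(1)-g(0)=\int g\,d\tau$ for every univariate polynomial $g$ of degree less than $m$. Taking $g=1$ shows that the positive and negative parts $\tau^+,\tau^-$ have the same mass $\Theta$. The displayed bounds give $\Theta\le2m/R=1/(2M)$.

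Draw a weight from $(\delta_0+\tau^+)/(1+\Theta)$ for $\mu_0$, and from $(\delta_1+\tau^-)/(1+\Theta)$ for $\mu_1$, where $\delta_t$ is the point mass at $t$. Then draw a uniform string of that weight. Given the weight, the expectation of a monomial of degree less than $m$ is a polynomial of degree less than $m$ in the weight. So the two distributions match. ∎

**Proof of Lemma 5.** Choose $J_0\subseteq J\cap U^b$ of size $K$. A key in $J_0$ rejects no other member of $J_0$.

For $j\in J_0$, let $E_j$ be uniform on $\{\xi:s(\xi)=j\}$. Let $B_j=\mu_{j_1}\times\dots\times\mu_{j_M}$, where $j_1,\dots,j_M$ are the bits of $j$. By Lemma 9, all the $B_j$ match below degree $m$. Moreover, $B_j$ is a mixture of $E_j$, with weight at least $(1-\frac1{2M})^M\ge\frac12$, and a distribution on invalid strings.

Let $\phi$ be any feature map on $Z$, and write $\phi^-=\phi(\cdot,-1)$. Fix $j_0\in J_0$. By Lemma 8, some line $L$ satisfies

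$$\sum_{j\in J_0}\|\phi^-(B_j^L)-\phi^-(B_{j_0}^L)\|^2\le8K\,2^{-m}\le K^{-2}.$$

Define $P_j$ as follows. With probability $1/2$, draw a point from $B_j^L$ and label it $-1$. Otherwise choose $j'\in J_0\setminus\{j\}$ uniformly, draw a point from $E_{j'}^L$, and label it $+1$. Then $P_j$ is realized by $c_{L,j}$.

Let $\bar E$ be the average of the $E_j^L$. In the average of the $P_j$, the positive part equals $\bar E/2$ and the negative part is at least $\bar E/4$. So the $P_j$ form a $\frac14$-conflict.

For any two of them, the negative examples contribute at most $1/K$ to the distance under $\phi$, and the positive examples contribute at most $1/(K-1)$. The diameter is thus at most $3/K$. Since $\phi$ was arbitrary, the lemma follows. ∎

### A.6 Proof of Lemma 6

We use the following result of Buhrman et al. (1999). For $2^{-M}\le\delta\le1/3$, the indicator of any point of $\{0,1\}^M$ can be approximated pointwise within $\delta$ by a polynomial of degree $O(\sqrt{M\log(1/\delta)})$. Take $\delta=1/N$, and let $D=O(b^{3/2})$ be such a degree bound with $D\ge b$.

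*The feature map.* Let $\psi(x)$ be the vector of all characters of $x\in\{0,1\}^d$ of degree at most $2D$, scaled to unit length. It has at most $(d+1)^{2D}$ entries. Map every negative example to $0$. With $\mathbf e$ denoting standard basis vectors, put

$$\phi((u,x),+1)=\frac1{\sqrt3}\Big(\mathbf e_{(u,x)},\ \frac1{\sqrt d}\sum_{l=1}^d\mathbf e_{(l,u_l,x_l)},\ \psi(x)\Big).$$

Let $\Lambda=8(d+1)^{3D}$. Call a function on $X$ *readable* if it equals $\langle w,\phi(\cdot,+1)\rangle$ for some $w$ with $\|w\|\le\Lambda$. The following functions are readable.

- (a) The indicator of any point of $X$.
- (b) For any line, the mismatch count $\#\{l:u_l\ne o_l+x_l\sigma\}$. It is the constant $d$ minus a sum of $2d$ indicators from the second block.
- (c) Any polynomial in $x$ of degree at most $2D$ and absolute value at most $4(d+1)^{2D}$. This follows from Parseval's identity.

Suppose $g$ is multilinear, has degree at most $D$, and is bounded by $2$ on $\{0,1\}^M$. Its Fourier expansion bounds it by $2(2WM+1)^D=2(d+1)^D$ on $\{0,\dots,W\}^M$. So for any mask $a$, the function $g(s(x|_a))^2$ is readable by (c).

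*The classifier.* Let $F$ be a finite set of realizable distributions with $\mathrm{diam}_\phi(F)=\rho$, and let $Q$ be in its convex hull. Write $P^+$ and $Q^+$ for the unnormalized measures of the positive examples. For every $P\in F$ and every readable $f$,

$$\int f\,dQ^+\le\int f\,dP^++\Lambda\rho.\tag{3}$$

For each $P\in F$, select a pair $(L,j)$ such that $c_{L,j}$ realizes $P$. Let $h$ be $+1$ exactly where all selected concepts are $+1$. Then $h$ makes no error on negative examples, so $\mathrm{err}_Q(h)=Q^+(h=-1)$. By (b) and (3), the complement of each selected line has $Q^+$-mass at most $\Lambda\rho$.

*Case 1: two different lines are selected.* All but $2\Lambda\rho$ of $Q^+$ lies in their intersection, which has at most one point. If $h$ is $-1$ at that point, then some $P^+$ vanishes there. By (a) and (3), its $Q^+$-mass is then at most $\Lambda\rho$. Hence $\mathrm{err}_Q(h)\le3\Lambda\rho$.

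*Case 2: only one line is selected.* Let $a$ be its mask and write $s=s(x|_a)$. Call a vertex *forbidden* if it clashes with an entry of some selected key. A point on the line with $h=-1$ is of one of three kinds.

1. *The string $x|_a$ is invalid.* The function $\sum_ls_l(s_l-1)$ is readable by (c). It vanishes on valid strings and is at least $1$ on invalid ones. By (3), these points have mass at most $\Lambda\rho$.

2. *The string is valid and $s$ has a forbidden entry.* Fix a position and a forbidden vertex $v$. The indicator $g$ that this position holds $v$ has degree $b$. It vanishes on the positive examples of any selected concept that makes $v$ forbidden. Apply (3) to $g^2$ and sum over the at most $bN$ choices. These points have mass at most $bN\Lambda\rho$.

3. *The pattern $s$ is a selected key with no forbidden entry.* No two entries of such keys clash, so all these keys lie in $U^b$ for one clique $U$. There are thus fewer than $N$ of them. For each such key $j$, let $g$ approximate its indicator within $1/N$. Then $g(j)^2\ge1/4$, while $g^2\le N^{-2}$ on the positive examples of $c_{L,j}$. By (3), the points with $s=j$ have mass at most $4(N^{-2}+\Lambda\rho)$.

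In both cases,

$$\mathrm{Bayes}(Q)\le\mathrm{err}_Q(h)\le\frac4N+7bN\Lambda\rho.$$

Every $\frac8N$-conflict therefore has diameter at least $4/(7bN^2\Lambda)$. Since $\Lambda=2^{O(b^{3/2}\log b)}$, the lemma follows. ∎

### A.7 Proof of Theorem 4

*Item 1.* For disjunctions, map positive examples to $0$. Map a negative example to its vector of $2d$ literal values, divided by $\sqrt d$.

Given a finite set $F$ of realizable distributions with diameter $\rho$, select a realizing disjunction for each member. Let $h$ be the disjunction of all their literals. It makes no error on positive examples. Each of its literals is false on all negative examples of some member of $F$. So under any mixture of $F$, that literal is true on a negative example with probability at most $\sqrt d\,\rho$.

Hence $h$ has error at most $2d^{3/2}\rho$ on every mixture, and $\kappa(\mathrm{DISJ}_d,\alpha)\le2d^{3/2}/\alpha$. Apply Theorem 2 with $\log|C|=O(d)$. Conjunctions follow by negating the labels.

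*A matching pair.* Approximating the indicator of $\mathbf 0\in\{0,1\}^r$ pointwise within $1/3$ requires degree $m=\Omega(\sqrt r)$ (Nisan and Szegedy, 1994). By linear programming duality, there is a signed measure $\tau$ of total absolute mass $1$ that annihilates all polynomials of degree less than $m$ and has $\tau(\mathbf 0)>1/3$. Then $\nu_0=2\tau^+$ and $\nu_1=2\tau^-$ are distributions that match below degree $m$, with $\nu_0(\mathbf 0)>2/3$ and $\nu_1(\mathbf 0)=0$.

Let $\delta$ be the point mass at $\mathbf 0$. Write $[A,B]$ for the distribution that draws a positive example from $A$ or a negative example from $B$, each with probability $1/2$. Variables not used below are fixed to $0$.

*Item 2.* Let $r=\lfloor d/2\rfloor$. For a mask $a$, set

$$P=[\nu_1^a,\delta^a],\qquad P'=[\nu_0^a,\delta^a].$$

The disjunction of the bits of $x|_a$ realizes $P$, whereas $\mathrm{Bayes}(P')\ge1/3$. The outputs of a refuter on $P$ and $P'$ must therefore have total variation distance at least $1/3$.

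Take the refuter's feature map from Lemma 2. By Lemma 7, some mask has $\|\phi(P)-\phi(P')\|\le2^{-m/2}$. Thus $n\ge2^m/(81\epsilon^2)$.

*Item 3.* Let $r=\lfloor d/4\rfloor$, use masks on $2r$ coordinates, and split $x|_a=(\xi',\xi'')$ into halves. Set

$$P=[(\nu_1\times\delta)^a,(\delta\times\nu_0)^a],\qquad P'=[(\nu_0\times\delta)^a,(\delta\times\nu_1)^a].$$

The disjunction "$\xi'\ne\mathbf 0$" realizes $P$, and the conjunction "$\xi''=\mathbf 0$" realizes $P'$. Each distribution places mass at least $1/3$ uniformly on the subcube $\xi'=\xi''=\mathbf 0$, and they give it opposite labels. So $\{P,P'\}$ is a $\frac16$-conflict.

For any feature map, apply Lemma 7 to each label. By convexity of the squared norm, $\mathbb E_a\|\phi(P)-\phi(P')\|^2\le4\cdot2^{-m}$. Hence $\kappa(\mathrm{DISJ}_d\cup\mathrm{CONJ}_d,1/6)\ge2^{m/2-1}$, and Theorem 2 gives the claim. ∎
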